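# A Short Proof of the Rounding Theorem for Minimum-Power Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Andrews, Fernández Anta, Zhang, and Zhao showed that randomized rounding approximates minimum-power routing within a constant when all demands are equal and link $e$ consumes power $\mu_e s^\alpha$ at speed $s$, for a fixed $\alpha>1$. We give a short, self-contained proof. We write the rounded load of a link as a conditional expectation of the total weight of a Poisson number of balls, and apply convexity. The argument needs no tail bound, no stochastic comparison theorem, and no distinction between light and heavy links. It yields the constant $B_\alpha$, the $\alpha$th moment of a Poisson variable of mean 1, which is best possible for this rounding. The same lemma gives ratio $B_\alpha$ for unequal demands, from a convex program of polynomial size. For positive integer demands and startup costs $\sigma_e$, it gives ratio $B_\alpha+\max_e(\sigma_e/\mu_e)^{1/\alpha}$. All ratios hold in expectation, up to a factor $1+\varepsilon$ from solving a convex program. The ratio $B_\alpha$ and the order of the startup ratio were known; the contribution is the proof.**

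***Index Terms*—Bell numbers, coupling, randomized rounding, routing, speed scaling.**

## I. Introduction

A link that adapts its speed to its traffic consumes less power when lightly loaded. The power bill of a network of such links therefore depends on the routes. Andrews, Fernández Anta, Zhang, and Zhao [1] studied how to minimize this bill when each demand must follow a single path. Their main theorem concerns equal demands and polynomial speed–power curves. It says that solving a convex relaxation, and then letting each demand choose a path independently, loses only a constant factor.

The difficulty is to bound the $\alpha$th moment of the rounded load on one link. This moment grows linearly with the fractional load when that load is small, and like its $\alpha$th power when it is large. The analyses of this algorithm in [1] and [2] treat the two regimes by different arguments.

We remove the distinction by *thinning* the load. We replace it with a sparse random sample, of expected size at most one, and scale the sample up so that it is an unbiased estimate of the load. By Jensen's inequality, this can only increase the moment. The sample can be arranged to consist of a Poisson number of independent draws, and its moment is then bounded in one line.

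### A. Previous Work

The proof in [1] divides the possible loads into dyadic ranges, applies a Chernoff bound to each, and sums the resulting series in two cases. Unequal demands are grouped by size, at a polylogarithmic loss in the largest demand. Startup costs require a further argument in three cases.

The closest work is that of Bampis, Kononov, Letsios, Lucarelli, and Sviridenko [2], who obtained the constant $B_\alpha$ for equal demands. They pass to a Poisson variable through a comparison theorem of Hoeffding and of Berend and Tassa [4]. They then bound Poisson moments by comparing series when the mean is at most one. For larger means they use Minkowski's inequality and rational approximation.

Makarychev and Sviridenko [3] obtained $(1+\varepsilon)B_\alpha$ for unequal demands. They prove a sharp form of de la Peña's decoupling inequality through a sequence of convex-order lemmas. They apply it to a configuration linear program of exponential size, which they solve by discretizing the demands and using a knapsack separation oracle.

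With an unspecified constant, the moment bound for equal demands is a case of Rosenthal's inequality [5]. Ahle [6] gives short exponential-moment bounds for binomial and Poisson variables, which do not reach the exact constant. Greedy routing also has a short analysis [7], [8]. It is a different algorithm, and its ratio $(2^{1/\alpha}-1)^{-\alpha}$ in [8] is about $5.83$ at $\alpha=2$, where $B_2=2$. For startup costs and unequal demands, a ratio of order $1+\max_e(\sigma_e/\mu_e)^{1/\alpha}$ is due to Emek, Kutten, Lavi, and Shi [9]; see [10] and [8] for online versions.

Several of our ingredients are borrowed.

- Weighted sums whose probabilities total at most one are treated in [2, Sec. 3.2] and [3, Lemma 5.9]. The last step of our Lemma 1 is the power-mean step of [2].
- Coupling a Bernoulli variable to a Poisson variable is standard. Rescaling a sample to make it unbiased goes back to Horvitz and Thompson [11], and our choice of scale resembles threshold sampling [12].
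- The objective in Section III-B is a perspective formulation of a kind known in mixed-integer optimization [13]–[15]. Feng, Hu, and Li [16] use convex programs in a related way for allocation and scheduling, with a matching-based rounding.

What we add is a single coupling, valid for arbitrary probabilities and demand sizes, that replaces the comparison theorems and the case analysis. We have not seen it used for this purpose.

## II. Model and Results

The input is a connected undirected graph and $K$ demands. Demand $i$ asks for a path between distinct nodes $s_i$ and $t_i$ and has positive integer bandwidth $d_i$. The load $x_e$ of a link is the total bandwidth routed through it. Its cost is

$$f_e(0)=0,\qquad f_e(x)=\sigma_e+\mu_e x^\alpha\quad(x>0),$$

where $\mu_e>0$, $\sigma_e\ge0$, and $\alpha>1$ is a fixed real number. Let $\mathrm{Opt}$ be the minimum of $\sum_e f_e(x_e)$ over all choices of paths. Demands are *uniform* if all $d_i$ equal some $d$. Put

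$$B_\alpha=\exp(-1)\sum_{k\ge1}\frac{k^\alpha}{k!},\qquad r_e=(\sigma_e/\mu_e)^{1/\alpha}.$$

Thus $B_\alpha=E[N^\alpha]$ for a Poisson variable $N$ of mean 1.

A *fractional routing* sends a unit flow from $s_i$ to $t_i$ for each $i$. We write $y_{i,e}\in[0,1]$ for the amount of this flow that crosses $e$, and $x_e=\sum_i d_iy_{i,e}$.

As in [1], we state ratios for exact solutions of our convex programs. Each program minimizes a convex Lipschitz function over an explicit polytope, and $\mathrm{Opt}\ge\min_e\mu_e$. The ellipsoid method [17] therefore finds, in polynomial time, a feasible point whose value is within $\varepsilon\,\mathrm{Opt}$ of the minimum. Our link-by-link estimates hold at every feasible point, so using this point costs a factor $1+\varepsilon$.

The results are as follows.

- In Section III we take $\sigma_e=0$. Theorem 2 is the main theorem of [1] (Theorem 5 there), for the same algorithm and with constant $B_\alpha$. Theorem 3 gives the same ratio for nonuniform demands, using a different relaxation.
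- In Section IV we allow startup costs and obtain the ratios $\max\{K,B_\alpha\}$ and $B_\alpha+\max_e r_e$, for uniform or nonuniform demands.

Together these imply Theorems 5–10 of [1]. We do not address the hardness results of that paper.

## III. Rounding for Polynomial Cost Functions

In this section $f_e(x)=\mu_ex^\alpha$. We use Raghavan–Thompson rounding [18]. Decompose each unit flow into weighted paths and cycles, and discard the cycles. Independently for each demand, choose one path with probability equal to its weight. Let $\hat y_{i,e}$ indicate that demand $i$ uses $e$, and let $\hat x_e=\sum_i d_i\hat y_{i,e}$.

For a fixed link the indicators are independent, with means at most $y_{i,e}$. Raising the means can only raise the expected cost of the link, so for upper bounds we may take them equal to $y_{i,e}$. We drop the subscript $e$ when discussing one link.

It helps to imagine that the link serves one demand at a time, spending a fraction $q_i$ of its time on demand $i$ at speed $w_i$. Call nonnegative numbers $(q_i,w_i)_{i\le K}$ a *schedule* for $y$ if

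$$q_iw_i=d_iy_i,\qquad q_i\le y_i,\qquad \sum_i q_i\le1. \tag{1}$$

These conditions say that the link carries the fractional traffic, serves demand $i$ at speed at least $d_i$, and has enough time to do so. The following lemma compares rounding with any schedule.

**Lemma 1:** Let $\hat y_1,\dots,\hat y_K$ be independent $0/1$ variables with means $y_i$, and let $\hat x=\sum_i d_i\hat y_i$. Every schedule for $y$ satisfies

$$E[\hat x^\alpha]\le B_\alpha\sum_i q_iw_i^\alpha .$$

*Proof:* Ignore indices with $y_i=0$. Throw $N$ balls, where $N$ is Poisson with mean 1. Each ball independently lands in bin $i$ with probability $q_i$, and misses all bins with the remaining probability. The weight $W_k$ of ball $k$ is $w_i$ if it lands in bin $i$, and $0$ if it misses. The bin counts $N_i$ are independent Poisson variables with means $q_i$, since

$$E\Big[\prod_i u_i^{N_i}\Big]=E\Big[\Big(1+\sum_i q_i(u_i-1)\Big)^N\Big]=\prod_i\exp\big(q_i(u_i-1)\big).$$

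Because $\Pr[N_i>0]\le q_i\le y_i$, we may generate $\hat y$ as follows. Set $\hat y_i=1$ if bin $i$ is occupied. Otherwise decide $\hat y_i$ by a fresh coin, biased so that $\Pr[\hat y_i=1]=y_i$ overall.

The pairs $(N_i,\hat y_i)$ are independent across $i$, and $N_i=0$ whenever $\hat y_i=0$. Hence $E[N_i\mid\hat y]=\hat y_i\,q_i/y_i$, and by (1),

$$E[W_1+\dots+W_N\mid\hat y]=\sum_i w_i\,\frac{q_i}{y_i}\,\hat y_i=\hat x .$$

Jensen's inequality, followed by the power-mean inequality, gives

$$E[\hat x^\alpha]\le E\big[(W_1+\dots+W_N)^\alpha\big]\le E\big[N^{\alpha-1}(W_1^\alpha+\dots+W_N^\alpha)\big]=E[N^\alpha]\sum_i q_iw_i^\alpha .\qquad\blacksquare$$

The balls appear only in the analysis, and each link has its own coupling.

### A. Uniform Demands

Let $d_i=d$. The relaxation of [1] is

$$(R_1)\qquad \min\sum_e g_e(x_e)\ \text{ over fractional routings},\qquad g_e(x)=\mu_e\max\{d^{\alpha-1}x,\;x^\alpha\}.$$

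The function $g_e$ is convex and agrees with $f_e$ at the nonnegative multiples of $d$. So the value of $(R_1)$ is at most $\mathrm{Opt}$.

**Theorem 2:** Suppose that demands are uniform and all $\sigma_e=0$. Rounding any fractional routing gives $E[f_e(\hat x_e)]\le B_\alpha\,g_e(x_e)$ on every link. Rounding an optimal solution of $(R_1)$ therefore has expected cost at most $B_\alpha\mathrm{Opt}$. For every $c>1$, its cost is at most $cB_\alpha\mathrm{Opt}$ with probability at least $1-1/c$.

*Proof:* Run the link at the single speed $w=\max\{d,x\}$, with $q_i=dy_i/w$. This is a schedule, since $w\ge d$ gives $q_i\le y_i$ and $w\ge x$ gives $\sum_i q_i=x/w\le1$. By Lemma 1,

$$E[f(\hat x)]\le B_\alpha\,\mu\,x\,w^{\alpha-1}=B_\alpha\,g(x).$$

Sum over the links, and apply Markov's inequality for the last statement. ■

This completes the proof of the main theorem.

*Remark (a version without Poisson variables):* The theorem in [1] asks only for some constant depending on $\alpha$. For that, plain thinning suffices. Scale so that $d=1$, and put $w=\max\{1,x\}$. Keep each demand on the link independently with probability $1/w$, and let $T$ be the number kept. Then $\hat x=E[wT\mid\hat y]$. A union bound over sets of $k\ge1$ demands gives $\Pr[T=k]\le(x/w)^k/k!\le(x/w)/k!$. By Jensen's inequality,

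$$E[\hat x^\alpha]\le w^\alpha E[T^\alpha]\le\max\{x,x^\alpha\}\sum_{k\ge1}\frac{k^\alpha}{k!}.$$

This exceeds the bound of Theorem 2 only by the factor $\exp(1)$.

*Remark (sharpness):* The usual example (cf. [3, Theorem 5.3]) shows that $B_\alpha$ cannot be lowered in Theorem 2. Take $K$ unit demands between two nodes joined by $K$ parallel links, with $\mu_e=1$. Then $\mathrm{Opt}=K$, and $y_{i,e}=1/K$ is optimal for $(R_1)$. Each rounded load is binomial with parameters $K$ and $1/K$. By the Poisson limit theorem and Fatou's lemma, the ratio of expected cost to $\mathrm{Opt}$ tends to $B_\alpha$.

### B. Nonuniform Demands

Lemma 1 holds for every schedule, so we let the relaxation choose one. Put $\Delta=\sum_i d_i$ and consider

$$(R_2)\qquad \min\sum_e\mu_e\sum_i q_{i,e}\Big(\frac{d_iy_{i,e}}{q_{i,e}}\Big)^{\alpha}$$

subject to

$$y\text{ is a fractional routing},\qquad \frac{d_iy_{i,e}}{\Delta}\le q_{i,e}\le y_{i,e}\quad\forall i,e,\qquad \sum_i q_{i,e}\le1\quad\forall e.$$

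Write $w_{i,e}=d_iy_{i,e}/q_{i,e}$. If $q_{i,e}=0$, then $y_{i,e}=0$, and we set $w_{i,e}=0$. A feasible point thus specifies a schedule on every link.

The objective is convex and Lipschitz. Indeed, the tangent lines of $w^\alpha$ show that, for $0\le u\le\Delta q$,

$$q\,(u/q)^\alpha=\max_{0\le t\le\Delta}\big\{\alpha t^{\alpha-1}u-(\alpha-1)t^\alpha q\big\},$$

and the right side is a maximum of linear functions with bounded coefficients.

**Theorem 3:** Suppose that all $\sigma_e=0$. For arbitrary demands, rounding an optimal solution of $(R_2)$ has expected cost at most $B_\alpha\mathrm{Opt}$.

*Proof:* Given an integral routing, set $q_{i,e}=d_i/x_e$ if demand $i$ uses $e$, and $q_{i,e}=0$ otherwise. This is feasible because $d_i\le x_e\le\Delta$ for each demand on $e$. Every used link runs at speed $x_e$ all the time and contributes $\mu_ex_e^\alpha$. So the value of $(R_2)$ is at most $\mathrm{Opt}$. Now apply Lemma 1 to each link. ■

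## IV. Rounding With Startup Costs

We now allow $\sigma_e\ge0$. A link is used with probability at most $\sum_i y_i$. Hence, by Lemma 1, every schedule satisfies

$$E[f(\hat x)]\le\sigma\sum_i y_i+B_\alpha\,\mu\sum_i q_iw_i^\alpha. \tag{2}$$

Form $(R_3)$ from $(R_2)$ by adding variables $z_e$ with

$$y_{i,e}\le z_e,\qquad \sum_i q_{i,e}\le z_e\le1,$$

and adding $\sum_e\sigma_ez_e$ to the objective. Link $e$ then contributes

$$c_e=\sigma_ez_e+\mu_e\sum_i q_{i,e}w_{i,e}^\alpha .$$

The point constructed in the proof of Theorem 3, with $z_e$ indicating the used links, shows that the value of $(R_3)$ is at most $\mathrm{Opt}$. It remains to bound the first term of (2), which we do in two ways.

### A. A Ratio in Terms of the Number of Demands

**Theorem 4:** For arbitrary demands, rounding an optimal solution of $(R_3)$ has expected cost at most $\max\{K,B_\alpha\}\,\mathrm{Opt}$. For uniform demands, the same holds for the relaxation of [1], which minimizes $\sum_e(\sigma_ez_e+g_e(x_e))$ over fractional routings with $y_{i,e}\le z_e\le1$.

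*Proof:* In (2), use $\sum_i y_i\le Kz$ and sum over the links. For the second statement, take the schedule of Theorem 2, for which $\mu\sum_i q_iw_i^\alpha=g(x)$. ■

### B. A Ratio in Terms of $\sigma_e$ and $\mu_e$

For uniform demands, [1] replaces $f_e$ by a convex function $h_e$, which can be written as follows. The power per unit of traffic, $f_e(w)/w$, decreases up to $\tau_e=(\sigma_e/((\alpha-1)\mu_e))^{1/\alpha}$ and increases afterward. Define

$$h_e(x)=x\,\frac{f_e(w)}{w},\qquad w=\max\{d,\tau_e,x\}.$$

For $d=1$ this is the function in [1, Sec. IV-B]. It is linear up to $b=\max\{d,\tau_e\}$ and equals $f_e$ beyond $b$. It is convex because $f_e'(b)\ge f_e(b)/b$. Also $h_e(0)=0$ and $h_e\le f_e$ on $[d,\infty)$, since $w$ is the most efficient speed that is at least $\max\{d,x\}$. So the minimum of $\sum_e h_e(x_e)$ over fractional routings is at most $\mathrm{Opt}$.

**Theorem 5:** For arbitrary positive integer demands, rounding an optimal solution of $(R_3)$ has expected cost at most $(B_\alpha+\max_e r_e)\,\mathrm{Opt}$. For uniform demands, rounding any fractional routing gives $E[f_e(\hat x_e)]\le(B_\alpha+r_e)\,h_e(x_e)$ on every link. Minimizing $\sum_e h_e(x_e)$ and rounding therefore achieves the same ratio.

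*Proof:* We use a linear lower bound on the cost, as in [10]. For all $w\ge0$,

$$\sigma w\le r\,(\sigma+\mu w^\alpha).$$

The first term on the right suffices for $w\le r$. The second suffices for $w\ge r$, because $\sigma=\mu r^\alpha$. Since $d_i\ge1$, we have $y_i\le q_iw_i$, and (2) becomes

$$E[f(\hat x)]\le(B_\alpha+r)\sum_i q_i\,(\sigma+\mu w_i^\alpha).$$

For a feasible point of $(R_3)$, the last sum is at most $c_e$. For uniform demands, take the schedule with the single speed $w=\max\{d,\tau,x\}$ and $q_i=dy_i/w$. The sum is then exactly $h(x)$. Summing over the links proves both ratios. ■

## V. Conclusion

The rounding guarantees of [1] follow from one inequality: independent rounding raises the $\alpha$th-power cost of a link by a factor of at most $B_\alpha$ over any schedule that carries its fractional traffic. The functions $g_e$ and $h_e$ of [1] are the power consumptions of two schedules with a single speed. Allowing one speed per demand handles nonuniform demands.

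Lemma 1 concerns weighted $0/1$ variables, which is all that routing requires. We have not reproved the decoupling inequality of [3] for arbitrary nonnegative variables, and it would be interesting to know whether an equally direct coupling gives it.
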